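# Transporting All Theorems Across LF Context Schemas Is Undecidable for Every Signature with a Dependent Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorems about LF specifications usually quantify over the contexts described by a schema. Johnson and Nadathur have given a checkable sufficient condition for moving such theorems from one schema to another in the logic $\mathcal L_{LF}$. We ask whether one can decide, for a given signature, that *all* theorems can be moved. We show that this is possible exactly when the signature declares no dependent type family. Suppose that it declares one; the declarations $b:\mathrm{Type}$ and $p:b\to\mathrm{Type}$ are enough. Then there are a fixed schema and a fixed theorem for which it is undecidable whether the theorem survives the addition of one block with one parameter. Consequently, no sound and effective transportation rule is complete for such a signature. The proof shows that schemas, whose instances the logic sees only up to exchange, can simulate Petri nets. We also show that the corresponding comparison of schemas without exchange is decidable when indices are simply typed and parameters have base arity. Over the two-declaration signature, the schemas in the undecidability proof meet both conditions.

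## 1 Introduction

When an object system is encoded in LF using higher-order abstract syntax, its variables and hypotheses are kept in the LF context. A theorem about the encoding must therefore say which contexts it concerns. This is commonly done with a *context schema*, a finite list of templates called *blocks*. The contexts of the schema are the concatenations of instances of its blocks.

A lemma proved for one schema is often needed for another. Johnson and Nadathur [6] call this step *transportation* and justify a proof rule for it in the logic $\mathcal L_{LF}$ [9]. Their rule requires each block of the new schema to become a block of the old one once irrelevant declarations are deleted. This condition is easy to check, and it depends on the theorem only through the types that are relevant to it.

Our concern is with the property that this condition approximates, namely that every theorem about the relevant types passes from one schema to the other. Could a better comparison of schemas capture it exactly? An example shows that the property is not a matter of matching blocks. Let $\Sigma_0$ be the signature
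$$b:\mathrm{Type},\qquad p:b\to\mathrm{Type},$$
whose contexts may be read as declaring propositional variables and hypotheses about them. Consider the schemas
$$\begin{aligned}
\mathcal C&=(x:b),\quad (x:b,\ u:p\,x),\quad \{X\}(u:p\,X,\ v:p\,X),\\
\mathcal C'&=(x:b),\quad \{X\}(u:p\,X).
\end{aligned}$$
No combination of blocks of $\mathcal C$ adds a single hypothesis about an old variable. Yet every well-formed context of $\mathcal C'$ can be reordered into one of $\mathcal C$: for each variable, we choose its block according to the parity of the number of hypotheses about it. All theorems therefore pass from $\mathcal C$ to $\mathcal C'$, for a reason that involves the whole context.

We show that global reasons of this kind can encode the halting problem. Undecidability would be unsurprising for a rich signature, where a parameter can range over the derivations of an undecidable judgement. However, it holds already for $\Sigma_0$, which has no term constants, and for schemas that declare only types of the forms $b$ and $p\,X$. In fact, it holds for every signature with a dependent family, while the problem is decidable for all other signatures. Moreover, the source schema and the theorem can be fixed, and the target can differ from the source by a single block.

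The reordering in the example is essential to this phenomenon. The rule in [6] keeps the surviving declarations in their original order. We give an algorithm for the exact order-preserving comparison, assuming that type families have simply typed indices and that parameters have base arity. Under the same assumptions, the comparison that permits reordering is undecidable.

The next section recalls the logical setting. Section 3 turns the transportation of all theorems into a statement about contexts. Section 4 simulates Petri nets by schemas, and Section 5 derives undecidability. Section 6 treats the order-preserving problem. Related work is discussed in the conclusion.

## 2 The Logical Setting

This section fixes notation and records two facts about what typing judgements reveal of a context.

### 2.1 Contexts, Schemas and Formulas

We use the canonical presentation [5, 14] of LF [4], with a fixed well-formed signature $\Sigma$. Terms are $\beta$-normal and $\eta$-long, and abstractions carry no type annotations. A *dependent family* is a type constant whose kind is not $\mathrm{Type}$. The *head* of a type $\Pi\vec x{:}\vec A.\,a\,\vec M$ is $a$. Erasing dependencies from a type $A$ gives its *arity type* $A^-$, a simple type over one base type $o$. We write $\eta(x)$ for the $\eta$-expansion of $x$, and omit it where no confusion can arise.

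As in [6, 9], contexts bind *nominal constants*. An expression is *closed* if it has no free term or context variables; it may contain nominal constants. A block has the form
$$\{X_1:\alpha_1,\dots,X_j:\alpha_j\}(y_1:A_1,\dots,y_l:A_l),$$
where the *parameters* $X_i$ have arity types and the $A_i$ respect arity typing and contain no nominal constants. An instance of the block replaces the $y_i$ by nominal constants and the parameters by closed terms, all of the appropriate arity types. A schema is a finite list of blocks. Its instances are the finite concatenations of instances of its blocks. They need not be well-formed.

A closed atomic formula $\{G\vdash M:A\}$ is valid if $G$ is a well-formed context, $A$ is a type in $G$, and $M$ checks against $A$ in $G$. The connectives have their classical meanings, and we use $\neg$ and $\leftrightarrow$ as abbreviations. Term quantifiers range over the closed terms of an arity type. The formula $\Pi\Gamma{:}\mathcal C.F$ is valid if $F[G/\Gamma]$ is valid for every instance $G$ of $\mathcal C$.

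We use the standard metatheory of LF [5, 9, 14] in the following forms.

- Bindings that are not mentioned may be added or removed.
- A reordering of a well-formed context is well-formed if each nominal constant is bound before it is mentioned.
- Write $G\approx H$ if $G$ and $H$ are well-formed and have the same bindings. Such contexts validate the same atomic formulas, also after the same further bindings are appended to both. This is the *exchange* property.
- If $x$ has type $A$, then $\eta(x)$ checks against $A$, and substituting $\eta(x)$ for $x$ leaves a well-formed expression unchanged. These are the *identity* properties.

### 2.2 The Visible Part of a Context

Subordination [13] identifies the bindings that cannot matter to a judgement. We need only the set of type constants that it leaves relevant.

**Definition 2.1.** Let $S$ be a set of type constants. An *$S$-type* is a type that mentions only type constants in $S$. The set $S$ is *closed* for schemas $\mathcal C$ and $\mathcal C'$ if

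1. the kinds of its members mention only type constants in $S$, and
2. every type declared in $\Sigma$, $\mathcal C$ or $\mathcal C'$ whose head is in $S$ is an $S$-type.

We write $G|_S$ for the result of deleting from $G$ the bindings whose types have heads outside $S$.

The schemas must be included in the second condition. A block that declares $f:\mathtt{tm}\to\mathtt{nat}$ makes $\mathtt{tm}$ relevant to $\mathtt{nat}$, whatever the signature says. From now on, $S$ is closed for the schemas under discussion. The set of all type constants is always closed.

The first lemma is a form of a result of Harper and Licata [5].

**Lemma 2.2.** *Let $G$ be a well-formed instance of $\mathcal C$ or $\mathcal C'$. Then $G|_S$ is well-formed. For an $S$-type $A$, the formula $\{G\vdash M:A\}$ is valid if and only if $\{G|_S\vdash M:A\}$ is.*

*Proof.* Terms contain no type constants, so substitution does not change the type constants in a type. Hence every binding in $G|_S$ has an $S$-type.

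If an atomic term is checked against an $S$-type, its head symbol has a type with head in $S$. That type is an $S$-type, so the arguments are again checked against $S$-types. The same holds for the indices of an atomic $S$-type, and passing under a binder introduces only an $S$-type. By induction, a derivation that forms an $S$-type, or checks a term against one, uses no binding outside $G|_S$. This gives the well-formedness of $G|_S$ and one implication. The other is weakening. ∎

**Lemma 2.3.** *If $G$ is well-formed, then $\{G\vdash\eta(n):A\}$ is valid if and only if $n:A$ is a binding of $G$.*

*Proof.* One direction is an identity property. For the other we use induction on the arity type of $n$. Let $A=\Pi x_1{:}A_1\ldots\Pi x_j{:}A_j.P$ with $P$ atomic. By inversion, $G$ assigns $n$ a type $\Pi x_1{:}B_1\ldots\Pi x_j{:}B_j.Q$, and $n\,\eta(x_1)\cdots\eta(x_j)$ has type $P$ when each $x_i$ has type $A_i$.

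Since $\eta(x_1)$ checks against $B_1$, the induction hypothesis gives $A_1=B_1$. Substituting $\eta(x_1)$ for $x_1$ then changes nothing. Continuing from left to right, we obtain $A_i=B_i$ for all $i$, and finally $P=Q$. ∎

## 3 Uniform Transportation

We now state our question precisely and reduce it to a comparison of contexts.

An *$S$-formula* is a formula with no free variable other than $\Gamma$, subject to one restriction. Unless $S$ contains all type constants, each atomic subformula in which $\Gamma$ is free must have the form $\{\Gamma\vdash M:A\}$ with $A$ an $S$-type.

Call $F$ *guarded* if $F[G/\Gamma]$ is valid for every ill-formed $G$. The rule in [6] has a premise that ensures this. The requirement is mild. A schema with a nonempty block has an ill-formed instance, obtained by repeating a block instance, and formulas cannot distinguish between ill-formed contexts. Every theorem over such a schema is therefore guarded.

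**Definition 3.1.** We write $\mathcal C\Rightarrow_S\mathcal C'$ if, for every guarded $S$-formula $F$, the validity of $\Pi\Gamma{:}\mathcal C.F$ implies that of $\Pi\Gamma{:}\mathcal C'.F$. We call this relation *uniform transportation*.

We say that $\mathcal C$ *covers* $\mathcal C'$ if for each well-formed instance $G'$ of $\mathcal C'$ there is a well-formed instance $G$ of $\mathcal C$ with $G|_S\approx G'|_S$.

A single theorem suffices to test for both relations. Let $T$ be a finite set of $S$-types that includes, up to the names of free variables, every $S$-type declared in $\mathcal C$ or $\mathcal C'$. Define
$$\begin{aligned}
\mathit{ne}(\Gamma)&=\bigvee_{A\in T}\exists\vec z.\,\exists v.\ \{\Gamma\vdash v:A\},\\
\mathit{eq}(\Gamma,\Gamma')&=\bigwedge_{A\in T}\forall\vec z.\,\forall v.\ \big(\{\Gamma\vdash v:A\}\leftrightarrow\{\Gamma'\vdash v:A\}\big),\\
F_{\mathcal C,T}&=\mathit{ne}(\Gamma)\supset\neg\,\Pi\Gamma'{:}\mathcal C.\,\neg\,\mathit{eq}(\Gamma,\Gamma').
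\end{aligned}$$
Here $\vec z$ lists the free variables of $A$, at their arity types, and $v$ has arity type $A^-$.

**Theorem 3.2.** *The $S$-formula $F_{\mathcal C,T}$ is guarded, and $\Pi\Gamma{:}\mathcal C.F_{\mathcal C,T}$ is valid. The following are equivalent:*

1. *$\mathcal C\Rightarrow_S\mathcal C'$;*
2. *$\Pi\Gamma{:}\mathcal C'.F_{\mathcal C,T}$ is valid;*
3. *$\mathcal C$ covers $\mathcal C'$.*

*Proof.* An ill-formed context falsifies $\mathit{ne}$, so the formula is guarded. It holds of an instance $G$ of $\mathcal C$ because $G$ can be taken for $\Gamma'$. Thus (1) implies (2).

Assume (2), and let $G'$ be a well-formed instance of $\mathcal C'$. If $G'|_S$ is empty, take $G$ to be empty. Otherwise $\mathit{ne}(G')$ is valid by Lemma 2.3, so $\mathit{eq}(G',G)$ is valid for some instance $G$ of $\mathcal C$. Then $\mathit{ne}(G)$ is valid too, and so $G$ is well-formed. If $n:A$ is a binding of either $G|_S$ or $G'|_S$, then $A$ is an instance of a member of $T$. Taking $\eta(n)$ for $v$ and using Lemma 2.3, we see that the binding belongs to both. This proves (3).

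Assume (3), and let $F$ be a guarded $S$-formula that holds of all instances of $\mathcal C$. It holds of the ill-formed instances of $\mathcal C'$ because it is guarded. For a well-formed instance $G'$, choose $G$ as in the definition of covering. By Lemma 2.2 and exchange, each closed instance of an atomic subformula of $F$ has the same truth value with $G$ for $\Gamma$ as with $G'$. Induction on subformulas extends this to $F$, which proves (1). ∎

## 4 Simulating Petri Nets with Context Schemas

Throughout this section, $\Sigma$ declares a dependent family and $S$ is the set of all type constants. We associate a schema with each Petri net of a certain kind, so that covering corresponds to inclusion of reachability sets.

A token will be a variable that is short of a full complement of hypotheses, and the size of the deficit will identify its place. A transition consumes the token by supplying the missing hypotheses. There are two obstacles. First, a block cannot inspect the value of its parameter, so it may supply hypotheses to the wrong variable. We deal with this by adding blocks that generate *all* spoiled contexts but never help to generate a correct one. Second, spent tokens remain visible in the context. We deal with this by using nets that count them.

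### 4.1 Weighted Contexts

Let $a:\Pi z_1{:}A_1\ldots\Pi z_n{:}A_n.\mathrm{Type}$ be the first dependent family in $\Sigma$. The $A_i$ mention only earlier type constants, so they contain no terms. Write $A_1=B_1\to\dots\to B_l\to b$, where $b$ has kind $\mathrm{Type}$, and put
$$\pi(M)=\Pi z_2{:}A_2\ldots\Pi z_n{:}A_n.\ a\,(\lambda y_1\ldots\lambda y_l.M)\,z_2\cdots z_n,$$
with the bound variables chosen fresh for $M$. This type determines $M$, and it is well-formed exactly when $M$ checks against $b$. Over $\Sigma_0$ it is just $p\,M$.

A context is *plain* if it is well-formed and each of its types is $b$ or has the form $\pi(M)$. Its nominal constants of type $b$ are called *nodes*. Its other nominal constants have types with head $a\ne b$. Hence a term of type $b$ in a plain context is either a node or has the form $c\,\vec M$, where $c$ is a constant whose type has head $b$. We call such constants *constructors*.

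A binding of type $\pi(n)$, with $n$ a node, is a *mark* on $n$. The *weight* of a node is its number of marks. A binding of type $\pi(c\,\vec M)$ is a *stray*. Over $\Sigma_0$ there are no strays.

For positive integers $d_i$ and $e_i$, we write
$$\langle d_1,\dots,d_j\mid e_1,\dots,e_l\rangle$$
for the following block, in which either list may be empty. Its parameters are $X_1,\dots,X_j$, all of arity type $o$. It begins with $d_i$ declarations of type $\pi(X_i)$ for each $i\le j$. It continues, for each $i\le l$, with a declaration $x_i:b$ and $e_i$ declarations of type $\pi(x_i)$.

Suppose that an instance of this block extends a plain context $G$ to a well-formed context. The parameters are used before the new nodes are declared. Therefore each $X_i$ either adds $d_i$ to the weight of a node of $G$ or produces strays. Several parameters may select the same node. The new nodes have exactly the weights $e_1,\dots,e_l$.

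For each constructor $c$ we also use the blocks
$$\langle\ \mid c\rangle=\{\vec Y\}\big(u:\pi(c\,\vec Y)\big),\qquad
\langle 1\mid c\rangle=\{X,\vec Y\}\big(v:\pi(X),\ u:\pi(c\,\vec Y)\big),$$
where the $\vec Y$ have the arity types of the arguments of $c$. Every stray is an instance of some $\langle\ \mid c\rangle$.

### 4.2 The Schema of a Metered Net

A Petri net $N$ on the places $0,\dots,d$, where $d\ge1$, consists of an initial marking $\mu_0\in\mathbb N^{d+1}$ and finitely many transitions $t=(t^-,t^+)$ with $t^-,t^+\in\mathbb N^{d+1}$. If $\mu\ge t^-$, then $t$ can fire at $\mu$ and yields $\mu-t^-+t^+$. We write $\mathrm{Reach}(N)$ for the set of reachable markings and $|t^-|$ for the sum of the entries of $t^-$.

**Definition 4.1.** A net is *metered* if every transition satisfies $t^-(0)=0$ and $1\le|t^-|\le t^+(0)$. Place $0$ is called the *meter*.

Set
$$m=2d+2,\qquad W=4d+2,\qquad L=W+2,$$
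and let $w_0=W$ and $w_i=2i$ for $1\le i\le d$. The numbers $2,4,\dots,m$ and $W$ are called *proper*, and all other positive integers are *improper*. We apply these words also to nodes of the corresponding weights. Note that an even improper number exceeds $m$.

**Definition 4.2.** A plain context *represents* the marking $\mu$ if it has no strays, one node of weight $m$, exactly $\mu(i)$ nodes of weight $w_i$ for each $i$, and no other nodes.

A plain context is *faulty* if all its nodes have positive weight and it contains a *fault*. A fault is a stray, an improper node, or a pair of nodes of weight $m$.

**Definition 4.3.** For a metered net $N$, the schema $\mathcal C_N$ has two groups of blocks. The *net blocks* are the following.

- The *start block* has an empty left list. Its right list consists of $m$ and, for each $i$, $\mu_0(i)$ copies of $w_i$.
- Each transition $t$ has a block. Its left list has $t^-(i)$ copies of $W-w_i$ for each $i\ge1$. Its right list has $t^+(i)$ copies of $w_i$ for each $i\ge 1$, and $t^+(0)-|t^-|$ copies of $W$.

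The *fault blocks* are the following.

- $\langle L\mid\ \rangle$.
- $\langle\ \mid e\rangle$ and $\langle1\mid e\rangle$, for each improper $e\le2L$.
- $\langle\ \mid m,m\rangle$ and $\langle1\mid m,m\rangle$.
- $\langle\ \mid c\rangle$ and $\langle1\mid c\rangle$, for each constructor $c$.

Every well-formed instance of $\mathcal C_N$ is plain, and all its nodes have positive weight.

### 4.3 The Instances of the Schema

A fault block can repair a fault by adding one mark. The next lemma shows that it always leaves a fault behind, and that net blocks cannot remove the last one.

**Lemma 4.4.** *Let $G$ be an instance of $\mathcal C_N$ and let $D$ be an instance of one of its blocks, with $G,D$ well-formed. If $D$ comes from a fault block, or if $G$ is faulty, then $G,D$ is faulty.*

*Proof.* The block $\langle L\mid\ \rangle$ produces strays or a weight above $W$. Every other fault block introduces an improper node, two nodes of weight $m$, or a stray.

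Now let $G$ be faulty and let $D$ come from a net block. A stray in $G$ remains. The amounts that $D$ adds to old nodes have the form $W-w_i$ with $i\ge1$, so they are even and at least $W-2d=m$. An odd weight therefore stays odd. A weight that is at least $m$ either stays unchanged or becomes at least $2m>W$. Thus an improper node stays improper, and a pair of nodes of weight $m$ either persists or yields an improper node. ∎

**Lemma 4.5.** *Let $G$ represent $\mu$, and let $D$ be an instance of a net block such that $G,D$ is well-formed and not faulty. Then $D$ comes from a transition $t$ that can fire at $\mu$, and $G,D$ represents $\mu-t^-+t^+$.*

*Proof.* The start block would add a second node of weight $m$, so $D$ comes from a transition $t$. There are no strays, so each parameter selects a node of $G$.

A selected node ends with weight at least $2+m$. This weight is proper, so it equals $W$. No node is selected twice, because $2m>W$. Hence a node that receives $W-w_i$ had weight $w_i$. It follows that $\mu\ge t^-$ and that, for each $i\ge1$, exactly $t^-(i)$ nodes change from weight $w_i$ to weight $W$. Together with the new nodes, this gives the stated marking. ∎

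The remaining task is to generate every faulty context. The difficulty is that a single fault must account for arbitrarily many proper nodes. We achieve this by passing a deficit of one mark along a chain of nodes until the fault absorbs it.

**Lemma 4.6.** *For every faulty context $G$ there is an instance $H$ of $\mathcal C_N$, built from fault blocks alone, with $H\approx G$.*

*Proof.* For an improper weight $w$, let $\rho(w)$ be $w$ if $w\le2L$, and otherwise the number in $\{L+1,\dots,2L\}$ congruent to $w$ modulo $L$. In both cases $\rho(w)$ is improper. A node of weight $w$, with all its marks, can thus be produced by $\langle\ \mid\rho(w)\rangle$ followed by instances of $\langle L\mid\ \rangle$.

Choose a fault of $G$. If it is a stray, choose the first stray in $G$. Let $n_1,\dots,n_s$ be the proper nodes outside the chosen fault, with weights $e_1,\dots,e_s$. Each $e_i-1$ is odd and lies between $1$ and $2L$. We list the bindings of $G$ in four stages.

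1. Produce the improper nodes outside the chosen fault, with their marks, as just described.
2. If $s>0$, produce $n_1,\dots,n_s$ by the blocks
$$\langle\ \mid e_1-1\rangle,\quad\langle1\mid e_2-1\rangle,\quad\dots,\quad\langle1\mid e_s-1\rangle.$$
Each block after the first supplies the missing mark of the preceding node.
3. Produce the chosen fault by $\langle1\mid c\rangle$, by $\langle1\mid m,m\rangle$, or by $\langle1\mid\rho(w)\rangle$ followed by instances of $\langle L\mid\ \rangle$, according to its kind. Use the initial $1$ for the missing mark of $n_s$. If $s=0$, use instead the version of the block with an empty left list.
4. Produce the remaining strays by the blocks $\langle\ \mid c\rangle$, in their order in $G$.

The result $H$ has the same bindings as $G$. Each mark follows its node. Each stray follows all nodes, all marks, and all the strays that preceded it in $G$. Every nominal constant is therefore bound before it is mentioned, and $H$ is well-formed. ∎

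**Theorem 4.7.** *Let $N$ be a metered net. Up to $\approx$, the well-formed instances of $\mathcal C_N$ are exactly the empty context, the faulty contexts, and the contexts that represent members of $\mathrm{Reach}(N)$. Consequently, for metered nets $N$ and $N'$ on the same places, $\mathcal C_N$ covers $\mathcal C_{N'}$ if and only if $\mathrm{Reach}(N')\subseteq\mathrm{Reach}(N)$.*

*Proof.* We show that a well-formed instance has one of the three forms by induction on its number of blocks. Lemmas 4.4 and 4.5 handle every step except the addition of a net block to the empty context. In that case, the start block gives a context representing $\mu_0$. A transition block has a parameter and no node for it to select, so it gives a faulty context.

Conversely, the empty context is an instance, and Lemma 4.6 handles faulty contexts. Given a firing sequence, we use the start block and then the blocks of the transitions, selecting distinct nodes of the appropriate weights at each step. This gives an instance representing the final marking. Any two contexts representing the same marking differ only by exchange and a renaming of nominal constants, and instances are closed under such renaming.

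For the last assertion, note that the faulty contexts are the same for $N$ and $N'$. A context that represents a marking is neither empty nor faulty, and its bindings determine the marking. ∎

## 5 The Undecidability of Uniform Transportation

Rabin showed that inclusion of reachability sets is undecidable, and Hack [3] extended this to equality. We cannot quote these results directly, because the meter records the number of tokens consumed and so must be matched as well. We therefore adapt their construction, keeping track of the lengths of runs and arranging for one of the two nets to be fixed.

### 5.1 A Fixed Metered Net

Let $K\subseteq\mathbb N$ be the halting set. By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there is a polynomial $U\in\mathbb Z[x_0,\dots,x_r]$ such that $k\in K$ exactly when $U$ has a zero in $\mathbb N^{r+1}$ with $x_0=k$. Write
$$1-U^2=P-Q,$$
where $P$ and $Q$ are sums of products of variables. Products may be repeated, and the empty product is $1$. For $\vec x\in\mathbb N^{r+1}$, we have $P(\vec x)>Q(\vec x)$ exactly when $U(\vec x)=0$.

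Give each occurrence of a variable in $P$ or $Q$ its own index $j$, and let $x_{i(j)}$ be the variable at that occurrence. We use counters $x_0,\dots,x_r,y,z$ and, for each $j$, two counters $c_j$ and $\bar c_j$. They are changed by the following *instructions*.

| Instruction | Effect |
|---|---|
| $\ell_i$ | increments $x_i$ and every $c_j$ with $i(j)=i$ |
| $f_j$ | moves one unit from $c_j$ to $\bar c_j$ |
| $g_j$ | moves one unit from $\bar c_j$ to $c_j$ |
| $Y$ | increments $y$ |
| $Z$ | increments $z$ |
| $\tau$ | changes nothing |

A word of instructions is *executable* if it makes no counter negative, starting from zero counters unless we say otherwise. All instructions preserve the equations
$$c_j+\bar c_j=x_{i(j)}.\tag{$*$}$$

We describe sets of words by regular expressions. Viewing a product as a list $\sigma$ of occurrences, let $E_\sigma=Y$ when $\sigma$ is empty, and let
$$E_{j\sigma}=(f_jE_\sigma)^*g_j^*.$$
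For $R\in\{P,Q\}$, let $E_R$ be the concatenation of the expressions $E_\sigma+\varepsilon$ over the products $\sigma$ of $R$. Let $\kappa=2\delta+1$, where $\delta$ bounds the lengths of all the products.

**Lemma 5.1.** *Start from counters that satisfy $(*)$, and let $R\in\{P,Q\}$.*

1. *An executable word of $E_R$ increases $y$ by at most $R(\vec x)$.*
2. *If all $\bar c_j$ are zero and $0\le h\le R(\vec x)$, then some executable word of $E_R$ of length at most $\kappa h$ increases $y$ by $h$ and restores all other counters.*

*Proof.* It suffices to treat one product, and we use induction on its length. Both claims are clear for the empty product.

For (1), no instruction of $E_\sigma$ touches $c_j$. The first loop of $E_{j\sigma}$ therefore runs at most $c_j\le x_{i(j)}$ times, and the induction hypothesis applies to each round.

For (2), we prove the bound $(2|\sigma|+1)h$ for $h\ge1$; a product that is to contribute nothing is skipped using $\varepsilon$. For the product $j\sigma$, write $h$ as a sum of $s\le x_{i(j)}$ positive numbers, each at most the value of $\sigma$. Run the first loop once for each summand, using the induction hypothesis, and finish with $g_j^s$. Since $s\le h$, the length is at most $2s+(2|\sigma|+1)h\le(2|\sigma|+3)h$. ∎

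Let $\widehat E_P$ be obtained from $E_P$ by following every instruction with $\tau^\kappa$. Define
$$\begin{aligned}
\Lambda&=(\ell_0+\dots+\ell_r)^*,\\
\Lambda_{\ne}&=(\ell_0Z+\ell_1+\dots+\ell_r)^*\,(\ell_0^{+}+Z^{+}),\\
E_1&=\Lambda\,\widehat E_P\,\tau,\\
E_2&=\big(\Lambda\,E_Q\,Z^*+\Lambda_{\ne}\,Y^*\big)\,\Big(\sum_jf_j\Big)^{*}\,\tau^{+}.
\end{aligned}$$
The words of $\Lambda_\ne$ load exactly those values of $\vec x$ and $z$ for which $x_0\ne z$.

Neither $E_1$ nor $E_2$ contains the empty word. We can therefore choose a finite automaton without $\varepsilon$-moves, with distinct states $q_0,q_1,q_2$, such that the paths from $q_0$ to $q_i$ spell exactly the words of $E_i$ for $i=1,2$, and no edge leaves $q_2$.

The net $N$ has as places the meter, the counters and the states. Initially there is one token, on $q_0$. Each edge gives a transition that moves the state token, performs the instruction, and adds two tokens to the meter. Such a transition consumes one or two tokens, so $N$ is metered.

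For $k\in\mathbb N$, let $N_k$ be $N$ with one further transition $t_k$. It moves the state token from $q_1$ to $q_2$, adds $k$ tokens to $z$, and adds $2k+2$ tokens to the meter. This net is also metered.

**Lemma 5.2.** *$\mathrm{Reach}(N_k)\subseteq\mathrm{Reach}(N)$ if and only if $k\notin K$.*

*Proof.* A run of $N$ that spells the word $u$ leaves $2|u|$ tokens on the meter. Nothing can fire after $t_k$, and words of $E_1$ leave $z=0$. The inclusion therefore says the following. For every executable $u\in E_1$ there is an executable $v\in E_2$ of length $|u|+k+1$ that ends with $z=k$ and agrees with $u$ on all other counters.

Suppose that $k\in K$. Choose $\vec x$ with $x_0=k$ and $P(\vec x)>Q(\vec x)$. By Lemma 5.1(2), some executable $u\in E_1$ loads $\vec x$ and ends with $y=P(\vec x)$. An executable word of $E_2$ that loads $\vec x$ ends with $y\le Q(\vec x)$ if it uses the first alternative, and with $z\ne x_0$ if it uses the second. So no suitable $v$ exists.

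Suppose that $k\notin K$, and let $u\in E_1$ be executable. Let $u$ load $\vec x$, put $n=x_0+\dots+x_r$, and let $s$ be the number of instructions of $u$ that come from $E_P$. Then
$$|u|=n+(\kappa+1)s+1,$$
and $u$ ends with $y\le\min(s,P(\vec x))$ and $\sum_j\bar c_j\le s$.

We begin $v$ by reaching the required values of $\vec x$, $y$ and $z$, with all $\bar c_j$ zero.

- If $x_0=k$, then $y\le P(\vec x)\le Q(\vec x)$. By Lemma 5.1(2), the first alternative reaches these values in at most $n+\kappa y+k$ steps.
- If $x_0\ne k$, the second alternative reaches them in $n+k+y$ steps.

At most $s$ instructions $f_j$ now give the $\bar c_j$ their required values, and the $c_j$ agree by $(*)$. So far we have used at most $n+k+(\kappa+1)s<|u|+k+1$ steps. We fill the remaining length with $\tau$. ∎

### 5.2 Consequences for Transportation

We can now combine the net with the simulation.

**Theorem 5.3.** *Let $\Sigma$ be any well-formed signature that declares a dependent family, and let $S$ be the set of all its type constants. There are a schema $\mathcal C$, a guarded formula $F$ with $\Pi\Gamma{:}\mathcal C.F$ valid, and a computable sequence of blocks $\mathcal B_k$, each with a single parameter of arity type $o$, such that the following are equivalent for every $k$:*

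1. *$k\notin K$;*
2. *$\mathcal C\Rightarrow_S(\mathcal C,\mathcal B_k)$;*
3. *$\Pi\Gamma{:}(\mathcal C,\mathcal B_k).F$ is valid.*

*Over $\Sigma_0$, all the declared types are atomic and all the parameters have arity type $o$.*

*Proof.* Let $\mathcal C=\mathcal C_N$ and let $\mathcal B_k$ be the block of $t_k$. It has one parameter because $t_k$ consumes one token. The schema $\mathcal C,\mathcal B_k$ is $\mathcal C_{N_k}$. By Theorem 4.7 and Lemma 5.2, it is covered by $\mathcal C$ exactly when $k\notin K$.

Let $T$ be the set of types declared in $\mathcal C$. Up to the name of a variable, $\mathcal B_k$ declares only $b$ and $\pi(X)$, and these belong to $T$. Theorem 3.2 therefore applies for every $k$ with the same formula $F=F_{\mathcal C,T}$. The final assertion holds because $\Sigma_0$ has no constructors. ∎

Since $\mathcal C,\mathcal B_k$ always covers $\mathcal C$, it is also undecidable whether two schemas have the same theorems. The next consequence applies even to rules that examine the formula being transported in full detail.

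**Corollary 5.4.** *Let $\Sigma$ declare a dependent family. Suppose that a rule for inferring $\Pi\Gamma{:}\mathcal D'.F'$ from $\Pi\Gamma{:}\mathcal D.F'$ preserves validity and has a recursively enumerable set of instances. Then there are infinitely many $k$ for which $\mathcal C\Rightarrow_S(\mathcal C,\mathcal B_k)$ holds but the rule does not transport $F$ from $\mathcal C$ to $\mathcal C,\mathcal B_k$.*

*Proof.* The $k$ for which the rule transports $F$ form a recursively enumerable subset of $\mathbb N\setminus K$. If this subset omitted only finitely many members, then $\mathbb N\setminus K$ would be recursively enumerable. ∎

The hypothesis on the signature is exactly the right one.

**Theorem 5.5.** *Fix a well-formed signature $\Sigma$. Consider the problem of determining, given $\mathcal C$, $\mathcal C'$ and a set $S$ closed for them, whether $\mathcal C\Rightarrow_S\mathcal C'$. It is decidable if $\Sigma$ declares no dependent family. Otherwise its positive instances are not recursively enumerable.*

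*Proof.* The second assertion follows from Theorem 5.3. If there is no dependent family, then types contain no terms. Parameters have no effect, and every instance that binds distinct nominal constants is well-formed.

Associate with each block the multiset of $S$-types that it declares. If $\mathcal C$ covers $\mathcal C'$, then the multiset of each block of $\mathcal C'$ is a sum of multisets of blocks of $\mathcal C$. The converse follows by adding such sums and choosing matching names. This condition can be checked by a finite search, and Theorem 3.2 completes the proof. ∎

## 6 Comparing Schemas Without Exchange

Lemma 4.6 relies on moving bindings over unbounded distances. We now show that forbidding reordering restores decidability for a class of schemas that is large enough to contain the construction over $\Sigma_0$.

**Definition 6.1.** The schema $\mathcal C$ covers $\mathcal C'$ *in order* if $G'|_S$ is an instance of $\mathcal C$ for every well-formed instance $G'$ of $\mathcal C'$.

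By Lemma 2.2 this implies covering. It is the kind of correspondence that the subsumption relation of [6] is designed to guarantee. It can nevertheless hold for reasons that the relation does not consider. The block boundaries of the two schemas may differ, or a case analysis may be needed. For example, in the signature for term sizes in [6], the block $\{N\}(x:\mathtt{tm},\,u:\mathtt{size}\ x\ N)$ is covered in order by the two blocks obtained by putting $\mathtt z$ and $\mathtt s\,N$ for $N$.

**Definition 6.2.** The pair $\Sigma,\mathcal C'$ is *simply indexed* if there is a set of type constants of kind $\mathrm{Type}$, called *sorts*, such that

1. the kinds in $\Sigma$ mention only sorts, and
2. every type that occurs in $\Sigma$ or $\mathcal C'$, possibly as a subexpression, and has a sort as its head mentions only sorts.

A type that mentions only sorts is called *simple*.

The definition permits binding constructors such as $\mathtt{lam}:(\mathtt{tm}\to\mathtt{tm})\to\mathtt{tm}$, as well as higher-order hypotheses. For the rest of the section we assume that $\Sigma,\mathcal C'$ is simply indexed and that all parameters of $\mathcal C$ and $\mathcal C'$ have arity type $o$. Parameters may occur repeatedly. We delete those that do not occur at all.

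Let $\mathcal T$ be the finite set of simple types that occur, possibly as subexpressions, in $\Sigma$ or $\mathcal C'$. By the argument of Lemma 2.2, the terms in a well-formed instance of $\mathcal C'$ are simply typed terms whose symbols and subterms have types in $\mathcal T$. Whether a type is well-formed depends only on the simple typing of its indices.

### 6.1 Bounding the Values of Parameters

We regard types and terms as trees, with de Bruijn indices for bound variables. Each binder is a vertex, and an application $h\,M_1\cdots M_l$ is a vertex labelled by $h$ and $l$ with $l$ children. Parameters are leaves, and instantiation replaces them by closed trees.

Let $k\ge1$ bound the lengths of the blocks of both schemas. Let $h$ bound the heights of the types in $\mathcal C$, and let $\beta$ be the number of blocks of $\mathcal C$. Put
$$s=2k\beta+2,\qquad H=h+s\,|\mathcal T|\,2^{|\mathcal T|+h+1}.$$
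A block instance is *small* if its parameter values have height at most $H$. A *counterexample* is a well-formed instance $G'$ of $\mathcal C'$ such that $G'|_S$ is not an instance of $\mathcal C$.

**Lemma 6.3.** *If there is a counterexample, then there is one built from small block instances.*

*Proof.* Take a counterexample $G'$ with as few vertices as possible, and fix its division into block instances. Suppose that one of these gives a parameter a value $t$ of height greater than $H$.

*Candidates for a smaller value.* Fix a longest path in $t$. Call a variable *shallow* if it is bound on this path at depth at most $h$. With each position on the path at depth greater than $h$, associate three pieces of data: the type of the subterm there, the set of types of the variables in scope, and the set of shallow variables that occur in the subterm. By the choice of $H$, some positions $\nu_1,\dots,\nu_s$, listed from the top, have the same data.

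Let $r_1$ be the subterm at $\nu_1$. For $i\ge2$, form a term $r_i$ in the scope of $\nu_1$ from the subterm at $\nu_i$. To do so, replace each free variable that is not in scope at $\nu_1$ by one of the same type that is. Each $r_i$ has the type of $r_1$, contains all the shallow variables of $r_1$, and contains no new nominal constants. The sizes of $r_1,\dots,r_s$ strictly decrease.

Let $G'_i$ be obtained by putting $r_i$ at $\nu_1$ in the chosen parameter value. It is a well-formed instance of $\mathcal C'$, and it is smaller than $G'$ when $i\ge2$. All changes occur at depth greater than $h$, and within at most $k$ consecutive bindings.

*Preserving the failures to match.* Consider the pairs consisting of a block of $\mathcal C$ and a segment of $G'|_S$ of the same length that contains a changed binding. There are at most $2k\beta$ such pairs. For each, replace the variables declared by the block with the nominal constants bound by the segment. The segment fails to be an instance of the block exactly when one of the following holds.

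- (a) They disagree at a position of the block that is not occupied by a parameter.
- (b) The subtree of the segment at a parameter position has a free variable.
- (c) The subtrees at two positions of the same parameter differ.

No separate condition on arities is needed, since in the absence of (a) the subtrees at parameter positions have arity type $o$. Fix one reason for each pair that fails.

A reason of kind (a) persists in every $G'_i$, since it concerns depth at most $h$.

A reason of kind (b) also persists. This is clear if the offending occurrence lies outside the replaced copies of $r_1$. Otherwise its binder lies in the same copy of $t$, because $t$ is closed. The binder also lies above the parameter position, so the variable is shallow. It therefore occurs in $r_i$ as well.

For a reason of kind (c), write the two subtrees as $u[r_1]$ and $u'[r_1]$, where $u$ and $u'$ have a hole at each replaced copy. Then $u\ne u'$. The equation $u[r]=u'[r]$ has at most one solution $r$. Indeed, consider a topmost position where $u$ and $u'$ differ. Either two labels clash there, or a hole faces a tree $u''$ other than a hole. In the latter case $r=u''[r]$, which is impossible if $u''$ contains a hole and otherwise determines $r$.

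Each chosen reason is thus lost for at most one of the $2k\beta+1$ distinct candidates $r_2,\dots,r_s$, so some $G'_i$ with $i\ge2$ retains them all. Any division of $G'_i|_S$ into instances of blocks of $\mathcal C$ would then also divide $G'|_S$. Hence $G'_i$ is a smaller counterexample, a contradiction. ∎

### 6.2 A Decision Procedure

It remains to deal with the unbounded length of a counterexample.

**Theorem 6.4.** *It is decidable whether $\mathcal C$ covers $\mathcal C'$ in order, given $\Sigma$, $\mathcal C$, $\mathcal C'$ and a closed set $S$ such that $\Sigma,\mathcal C'$ is simply indexed and all parameters have arity type $o$.*

*Proof.* The types in $\mathcal T$ bound the branching of terms. We can therefore compute a bound $R$ on the number of nominal constants that occur in a small block instance within a well-formed instance of $\mathcal C'$.

Let $G'$ be a well-formed instance built from small block instances. Its *window* consists of the last $k$ bindings of $G'|_S$, or all of them if there are fewer. Its *summary* records three things:

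1. the window, together with the types of the simply typed nominal constants that occur in it, up to renaming;
2. the set of $i$, at most the length of the window, such that deleting the last $i$ bindings of $G'|_S$ leaves an instance of $\mathcal C$;
3. for each type in $\mathcal T$, the number of nominal constants of that type bound in $G'$, counted only up to $(k+1)R$.

Summaries are computable, and there are finitely many of them.

Suppose that $G'$ and $G''$ have the same summary, and that a small block instance $D$ gives a well-formed extension of $G'$. We rename $D$ as follows. Nominal constants that occur in the window go to their counterparts in $G''$. The other old nominal constants in $D$ go injectively to ones of the same types that are bound in $G''$ and do not occur in its window. Item (3) ensures that there are enough of these, since a window contains at most $kR$ nominal constants. The nominal constants bound by $D$ go to fresh ones.

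The renamed instance gives a well-formed extension of $G''$. The two extensions agree on items (1) and (3). They also agree on item (2), because blocks of $\mathcal C$ have length at most $k$. Its new value is therefore determined by its old value and by the window followed by $D|_S$, up to renaming.

We can now compute all the summaries that occur. Start from the empty context and keep one representative of each summary found. Extend each representative in all the well-formed ways by a small block instance; there are finitely many, up to the choice of fresh names. Stop when no new summary appears. By Lemma 6.3, covering in order holds exactly when item (2) of every summary found contains $0$. ∎

The schemas in Theorem 5.3 meet the hypotheses of Theorem 6.4 over $\Sigma_0$. They also do so over the signature for term sizes in [6], where $b$ is $\mathtt{nat}$ and the constructors are $\mathtt z$ and $\mathtt s$. For each of these signatures, one and the same class of schemas has a decidable comparison problem without exchange and an undecidable one with it.

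## 7 Conclusion

We have shown that uniform transportation is decidable for an LF signature exactly when the signature has no dependent family. The obstruction needs neither term constants nor hard inhabitation problems. It arises because a block can add hypotheses about earlier variables, while the logic cannot observe the order of independent bindings.

The closest work is that of Johnson and Nadathur [6], who give a decidable sufficient condition for transportation and prove it sound. A subsumption facility for this logic had been suggested by Southern [12]. Context schemas descend from the regular worlds of Twelf [11]. For these, Harper and Licata [5] define world subsumption by a condition on contexts and, as is noted in [6], do not specify how to determine it. Theorems 5.5 and 6.4 address the algorithmic question for conditions of this kind, with and without exchange. Felty, Momigliano and Pientka [1] describe operations that delete and permute declarations in schematic contexts, and Gaulin and Pientka [2] relate schemas through a syntactic notion of refinement. We know of no earlier published connection between context schemas and Petri nets.

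Several of our techniques are borrowed. The weak computation of polynomials is due to Rabin. The device of placing two computations in one net, so that a single transition makes the difference, is due to Hack [3]. Letting one side of an inclusion accept all invalid encodings is a familiar method in formal language theory. Lemma 6.3 adapts to binders the pumping arguments used for ground reducibility by Plaisted [10] and by Kapur, Narendran and Zhang [7]. The main new ingredient is Theorem 4.7, which captures the reachability set of a metered net exactly, using blocks that can neither test their parameters nor remove a binding.

The results have two limits. The formula in Theorem 5.3 uses negation and an inner context quantifier, so the theorem does not settle the corresponding question for the $\forall\exists$ statements of Twelf. The procedure in Theorem 6.4 does not treat dependently typed indices or parameters of higher arity, and we make no claim about its efficiency.

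## References

[1] A. P. Felty, A. Momigliano and B. Pientka. The next 700 challenge problems for reasoning with higher-order abstract syntax representations: Part 1, a common infrastructure for benchmarks. arXiv:1503.06095, 2015.

[2] A. Gaulin and B. Pientka. Contextual refinement types. arXiv:2311.10577, 2023.

[3] M. Hack. The equality problem for vector addition systems is undecidable. *Theoretical Computer Science* 2(1):77–95, 1976.

[4] R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40(1):143–184, 1993.

[5] R. Harper and D. R. Licata. Mechanizing metatheory in a logical framework. *Journal of Functional Programming* 17(4–5):613–673, 2007.

[6] C. Johnson and G. Nadathur. Transporting theorems about typeability in LF across schematically defined contexts. In *PPDP '25*, 2025. arXiv:2509.26362.

[7] D. Kapur, P. Narendran and H. Zhang. On sufficient-completeness and related properties of term rewriting systems. *Acta Informatica* 24(4):395–415, 1987.

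[8] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[9] G. Nadathur and M. Southern. A logic for reasoning about LF specifications. arXiv:2107.00111, 2021.

[10] D. A. Plaisted. Semantic confluence tests and completion methods. *Information and Control* 65:182–215, 1985.

[11] C. Schürmann. *Automating the Meta Theory of Deductive Systems*. PhD thesis, Carnegie Mellon University, 2000.

[12] M. Southern. *A Framework for Reasoning About LF Specifications*. PhD thesis, University of Minnesota, 2021. arXiv:2105.04110.

[13] R. Virga. *Higher-Order Rewriting with Dependent Types*. PhD thesis, Carnegie Mellon University, 1999.

[14] K. Watkins, I. Cervesato, F. Pfenning and D. Walker. A concurrent logical framework I: Judgments and properties. Technical Report CMU-CS-02-101, Carnegie Mellon University, 2003.
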